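# Outer Approximation Methods for Variational Inequalities with Split Constraints: A Necessary and Sufficient Condition on the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone variational inequality over the solution set $S=C\cap A^{-1}(Q)$ of a multiple-set split convex feasibility problem in Hilbert space. Cegielski, Gibali, Reich and Zalas proved that three outer approximation methods for this problem converge in norm if $A$ has closed range, two families of sets are boundedly regular and the control is intermittent. We remove the first two assumptions and replace the third by an explicit condition which links the control to the step sizes. This condition is necessary and sufficient for convergence on the whole class of problems and operators under consideration. For step sizes $1/k$, it allows a constraint to be ignored for $o(\sqrt k)$ consecutive steps, whereas pauses of order $\sqrt k$ can destroy convergence, even for projections onto hyperplanes. The result covers infinitely many constraints, weakly regular operators, non-Lipschitz governing operators and random controls. We also find the exact condition for the usual algorithmic operators in Euclidean space, where the threshold becomes $o(k)$.

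**Keywords:** control sequence, Landweber transform, split convex feasibility problem, variational inequality.

**AMS Subject Classification:** 47H09, 47J20, 47J25, 65K15.

## 1 Introduction

Throughout, $\mathcal H_1$ and $\mathcal H_2$ denote real Hilbert spaces. Given a strongly monotone operator $F\colon\mathcal H_1\to\mathcal H_1$ and a nonempty closed convex set $S\subseteq\mathcal H_1$, the *variational inequality* VI($F,S$) asks for $x^*\in S$ such that
$$\langle Fx^*,z-x^*\rangle\ge0\quad\text{for all }z\in S.\tag{1.1}$$
We are interested in constraints which form a *multiple-set split convex feasibility problem*:
$$S=C\cap A^{-1}(Q),\qquad C=\bigcap_{i\in I}C_i,\qquad Q=\bigcap_{j\in J}Q_j.\tag{1.2}$$
Here $A\colon\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator, the sets $C_i\subseteq\mathcal H_1$ and $Q_j\subseteq\mathcal H_2$ are closed and convex, and the index sets $I,J$ are disjoint.

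The projection onto such a set is rarely available. The *outer approximation method*, which goes back to Fukushima [11] and was put in the following form by Gibali, Reich and Zalas [12], projects onto half-spaces instead. Starting from any $u_0\in\mathcal H_1$, it sets
$$z_k:=u_k-\lambda_kFu_k,\qquad u_{k+1}:=z_k+\alpha_k(P_{H_k}z_k-z_k),\tag{1.3}$$
where $\alpha_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1]$ and
$$H_k:=\{z\in\mathcal H_1:\langle u_k-T_ku_k,z-T_ku_k\rangle\le0\}.\tag{1.4}$$
The operators $T_k$ are chosen so that $S\subseteq H_k$. Unless stated otherwise, the step sizes satisfy
$$\lambda_k\ge0,\qquad\lambda_k\to0,\qquad\sum_{k=0}^\infty\lambda_k=\infty.\tag{1.5}$$

Cegielski, Gibali, Reich and Zalas [6] built $T_k$ from strongly quasi-nonexpansive operators $\mathcal U_k$ on $\mathcal H_1$ and $\mathcal V_k$ on $\mathcal H_2$, which test the constraints indexed by nonempty sets $I_k\subseteq I$ and $J_k\subseteq J$. Their three constructions (product, simultaneous and alternating) are restated in Theorem 3.1 below. The norm convergence part of their main result [6, Theorem 3.1] reads as follows.

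**Theorem 1.1.** *Let $F$ be Lipschitz continuous and strongly monotone, let $I$ and $J$ be finite, and let $T_k$ be given by one of the three constructions. Suppose that:*

- *(A1) the range $\mathcal R(A)$ is closed;*
- *(A2) the families $\{A^{-1}(Q)\}\cup\{C_i\}_{i\in I}$ and $\{\mathcal R(A)\}\cup\{Q_j\}_{j\in J}$ are boundedly regular;*
- *(A3) for all bounded sequences $\{x_k\}\subseteq\mathcal H_1$ and $\{y_k\}\subseteq\mathcal H_2$,*
$$\|\mathcal U_kx_k-x_k\|\to0\ \Rightarrow\ \sup_{i\in I_k}d(x_k,C_i)\to0,\qquad\|\mathcal V_ky_k-y_k\|\to0\ \Rightarrow\ \sup_{j\in J_k}d(y_k,Q_j)\to0;$$
- *(A4) for some $s$, any $s$ consecutive sets $I_k$ cover $I$ and any $s$ consecutive sets $J_k$ cover $J$.*

*Then $\{u_k\}$ converges in norm to the solution of VI($F,S$).*

Bounded regularity of a family means that a bounded sequence which approaches each member also approaches the intersection. In infinite dimension (A2) is hard to verify, and (A1) excludes every compact operator of infinite rank. Condition (A4) excludes independent random sampling of single constraints.

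For the closely related Halpern and hybrid steepest descent methods, norm convergence without regularity of the sets is known in several situations. Bauschke [2] and Yamada [19] treated nonexpansive operators in cyclic order, under extra conditions on the step sizes. Conditions of demiclosedness type were used in [4, 13, 17] and, for split problems, in [5]. In [7, Section 6.2] one theorem assumes weak regularity of the whole operator sequence, which excludes intermittent controls, and another admits such controls under bounded regularity. Other algorithms, of Haugazeau type, have recently been studied for monotone problems with a Slater point [9] and for best approximation with random activation [16]. We know of no earlier result which determines how rarely a constraint may be tested in (1.3) or in the hybrid steepest descent method.

This paper answers that question for (1.3). Let $K$ be the set of steps at which a given constraint is tested. For $k\notin K$, let $\Lambda_K(k)$ be the sum of the step sizes over the gap of $K$ which contains $k$, and let $\Lambda_K(k):=0$ for $k\in K$. With $t_k:=\sum_{j<k}\lambda_j$, our condition is
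$$\lim_{n\to\infty}\ \sum_{k:\ n\le t_k<n+1}\lambda_k\min\{1,\ d(k,K)\,\Lambda_K(k)\}=0.\tag{1.6}$$
We prove the following.

- If (1.6) holds for each constraint, then all three methods converge in norm (Theorem 3.1). Assumptions (A1) and (A2) are dropped, and (A3) is weakened to a demiclosedness property. The sets $I,J$ may be infinite, and Lipschitz continuity of $F$ is replaced by linear growth together with solvability of (1.1).
- If (1.6) fails for a single constraint, then there is a best approximation problem, with operators satisfying (A1) and (A3), for which the method fails from every starting point (Theorem 4.2).
- For $\lambda_k=(k+1)^{-q}$, $0<q\le1$, gaps of length $o(k^{q/2})$ are allowed. Gaps of length $O(k^{q/2})$ are not, even when each step projects onto one of countably many constraint hyperplanes (Theorem 4.3).
- For finitely many constraints in Euclidean space, and operators which use only the constraints being tested, the exact condition is $\Lambda_K(k)\to0$ (Theorem 4.4).

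Under (1.6), individual gaps may be too long for the iterates to stay close together across them, so the subsequence argument of [6, 12] does not apply. We show instead that the steps at which this happens carry a vanishing share of the step sizes.

Section 2 collects the tools and discusses condition (1.6). Section 3 contains the convergence theorem, and Section 4 deals with its sharpness.

## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$ and denote weak convergence by $\rightharpoonup$.

### 2.1 Quasi-Nonexpansive Operators

Let $\rho\ge0$. An operator $U$ with $\operatorname{Fix}U\ne\emptyset$ is *$\rho$-strongly quasi-nonexpansive* ($\rho$-SQNE) if
$$\|Ux-z\|^2\le\|x-z\|^2-\rho\|Ux-x\|^2\quad\text{for all }x\text{ and all }z\in\operatorname{Fix}U.$$
Metric projections are $1$-SQNE. More generally, if $H$ is closed and convex, $z\in H$ and $\alpha\in[0,2]$, then (see [3])
$$\|x+\alpha(P_Hx-x)-z\|^2\le\|x-z\|^2-\alpha(2-\alpha)\,d(x,H)^2.\tag{2.1}$$

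**Lemma 2.1.** *Let $x,x',z$ be points of a Hilbert space, let $\rho\ge0$ and put $y:=x+\frac{1+\rho}2(x'-x)$. The following are equivalent:*

- *(a) $\|x'-z\|^2\le\|x-z\|^2-\rho\|x'-x\|^2$;*
- *(b) $2\langle x'-x,z-x\rangle\ge(1+\rho)\|x'-x\|^2$;*
- *(c) $\langle x-y,z-y\rangle\le0$.*

**Proof.** Use the identities $\|x'-z\|^2=\|x-z\|^2-2\langle x'-x,z-x\rangle+\|x'-x\|^2$ and $\langle x-y,z-y\rangle=\|y-x\|^2-\langle y-x,z-x\rangle$. ∎

### 2.2 Landweber Transform

For $V\colon\mathcal H_2\to\mathcal H_2$, the *extrapolated Landweber transform* [6, 8] is
$$\mathcal L_\sigma\{V\}x:=x+\frac{\sigma(x)}{\|A\|^2}A^*(VAx-Ax).$$
We call $\sigma$ an *extrapolation functional* for $V$ if $1\le\sigma\le\tau$, where
$$\tau(x):=\frac{\|A\|^2\|VAx-Ax\|^2}{\|A^*(VAx-Ax)\|^2}$$
if $VAx\ne Ax$, and $\tau(x):=1$ otherwise. The next estimate is essentially known [5, 8]. We include its proof, which does not need a closed range.

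**Lemma 2.2.** *Let $V$ be $\gamma$-SQNE and let $Az\in\operatorname{Fix}V$. Then $\tau$ is well defined, and for every extrapolation functional $\sigma$ the point $x':=\mathcal L_\sigma\{V\}x$ satisfies*
$$\|x'-z\|^2\le\|x-z\|^2-\gamma\max\Big\{\|x'-x\|^2,\ \frac{\|VAx-Ax\|^2}{\|A\|^2}\Big\}.$$

**Proof.** Put $v:=VAx-Ax$. By Lemma 2.1, $2\langle A^*v,z-x\rangle\ge(1+\gamma)\|v\|^2$. In particular, $A^*v\ne0$ if $v\ne0$. With $b:=\sigma(x)\|v\|^2/\|A\|^2$, we get $2\langle x'-x,z-x\rangle\ge(1+\gamma)b$ and $\|x'-x\|^2=b\,\sigma(x)/\tau(x)\le b$. Hence $\|x'-z\|^2\le\|x-z\|^2-\gamma b$, and $b$ dominates both terms of the maximum. ∎

### 2.3 Regular Operators

The following is an index-by-index version of the weak regularity studied in [7].

**Definition 2.3.** The sequence $\{\mathcal U_k\}$ is *weakly regular along* $\{I_k\}$ if, for every $i\in I$ and every strictly increasing sequence $\{n_k\}$ with $i\in I_{n_k}$,
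$$x_k\rightharpoonup x\ \text{ and }\ \|\mathcal U_{n_k}x_k-x_k\|\to0\quad\Longrightarrow\quad x\in C_i.$$
Weak regularity of $\{\mathcal V_k\}$ along $\{J_k\}$ is defined in the same way, with the sets $Q_j$.

**Example 2.4.** (a) If $\emptyset\ne C\subseteq\operatorname{Fix}\mathcal U_k$ for all $k$, then (A3) implies weak regularity. Indeed, apply (A3) to the sequence whose $n_k$-th term is $x_k$ and whose other terms equal some point of $C$. This gives $d(x_k,C_i)\to0$, so $x\in C_i$. The same applies to $\mathcal V_k$.

(b) Let $C_i=\operatorname{Fix}U_i$, where $U_i-\operatorname{Id}$ is demiclosed at $0$; for instance, $U_i$ may be nonexpansive. Then $\mathcal U_k:=U_{i_k}$ is weakly regular along $I_k:=\{i_k\}$ for any sequence $\{i_k\}\subseteq I$.

### 2.4 Admissible Controls

For $N\subseteq\mathbb N$, put $\lambda(N):=\sum_{k\in N}\lambda_k$. We divide $\mathbb N$ into the *windows*
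$$W_n:=\{k:n\le t_k<n+1\}.$$
By (1.5), these are finite intervals, nonempty for large $n$, and
$$\min W_n\to\infty,\qquad\lambda(W_n)\to1,\qquad\sum_{k\in W_n}\lambda_k^2\to0.$$
We call $N$ *negligible* if $\lambda(N\cap W_n)\to0$. Finite sets are negligible, and so are finite unions of negligible sets.

A *gap* of $K\subseteq\mathbb N$ is a maximal interval of integers in $\mathbb N\setminus K$. If $k$ lies in the gap $G$, put
$$\Lambda_K(k):=\lambda(G)\in[0,\infty],\qquad\omega_K(k):=\min\{1,d(k,K)\Lambda_K(k)\}.$$
For $k\in K$, put $\Lambda_K(k):=\omega_K(k):=0$.

**Definition 2.5.** The set $K$ is *$\lambda$-admissible* if (1.6) holds, that is, if $\sum_{k\in W_n}\lambda_k\omega_K(k)\to0$. Equivalently, $\{k:\omega_K(k)>\theta\}$ is negligible for every $\theta>0$.

**Lemma 2.6.** *If $K$ is $\lambda$-admissible, then $K$ is infinite and $\Lambda_K(k)\to0$.*

**Proof.** If $K$ were finite, then $\omega_K(k)=1$ for all large $k$, contrary to (1.6). Suppose that infinitely many gaps $G$ satisfy $\lambda(G)\ge\delta$, where $0<\delta<1$. On such a gap, $\omega_K\ge\delta$. If $G$ is far enough out, then either it contains a window $W_n$ with $\lambda(W_n)\ge1/2$, or it meets at most two windows. In both cases $\lambda(G\cap W_n)\ge\delta/2$ for some $n$. Thus the sum in (1.6) is at least $\delta^2/2$ for infinitely many $n$, a contradiction. ∎

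**Example 2.7 (Growing gaps).** Let $K=\{k_0<k_1<\dots\}$. If
$$(k_{l+1}-k_l)\sum_{k_l<k<k_{l+1}}\lambda_k\to0,$$
then $\omega_K(k)\to0$, so $K$ is $\lambda$-admissible. Hence a set with bounded gaps is $\lambda$-admissible for all step sizes satisfying (1.5). For $\lambda_k=(k+1)^{-q}$, $0<q\le1$, it suffices that $k_{l+1}-k_l=o(k_l^{q/2})$.

**Example 2.8 (Random controls).** Let $K$ be a random set and let $\{\mathcal F_k\}$ be a filtration with $\{k\in K\}\in\mathcal F_{k+1}$. Suppose that, for some constants $c>0$ and $\theta\in(0,1)$,
$$\mathbb P\big(K\cap[k,k+s)=\emptyset\mid\mathcal F_k\big)\le c\,\theta^s\quad\text{for all }k,s.$$
This holds if a constraint is drawn at every step, or at every second step, with conditional probability bounded away from zero. *If the step sizes are deterministic and $\lambda_k\log k\to0$, then $K$ is almost surely $\lambda$-admissible.*

Indeed, by the Borel–Cantelli lemma, almost surely a gap beginning at $k$ has length $O(\log k)$. Therefore $\Lambda_K(k)\to0$. Now fix $s$ and let $X_k$ be the indicator of the event $K\cap[k,k+s)=\emptyset$. Along each residue class modulo $s$, the variables $Y_k:=X_k-\mathbb E(X_k\mid\mathcal F_k)$ are martingale differences bounded by $1$. Since $k\ge n/\sup_j\lambda_j$ on $W_n$, we have $v_n:=\sum_{k\in W_n}\lambda_k^2=o(1/\log n)$. For $\delta>0$, the Azuma–Hoeffding inequality gives
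$$\mathbb P\Big(\sum_{k\in W_n}\lambda_kY_k>s\delta\Big)\le s\exp\big(-\delta^2/(2v_n)\big),$$
which is summable in $n$. Thus $\limsup_n\sum_{k\in W_n}\lambda_kX_k\le c\,\theta^s$ almost surely. As $\omega_K(k)\le X_k+s\Lambda_K(k)$ and $s$ is arbitrary, the claim follows.

## 3 Main Result

**Theorem 3.1.** *Let $S$ be given by (1.2), with arbitrary nonempty index sets $I$ and $J$. Let $F$ be $\mu$-strongly monotone, $\mu>0$, with $\|Fx\|\le L(1+\|x\|)$ for all $x$, and let $x^*$ solve VI($F,S$).*

*For each $k$, let $\mathcal U_k$ be $\beta_k$-SQNE with $C\subseteq\operatorname{Fix}\mathcal U_k$, and let $\mathcal V_k$ be $\gamma_k$-SQNE with $Q\subseteq\operatorname{Fix}\mathcal V_k$, where $\inf_k\beta_k>0$ and $\inf_k\gamma_k>0$. Put $\mathcal L_k:=\mathcal L_{\sigma_k}\{\mathcal V_k\}$, where $\sigma_k$ is an extrapolation functional for $\mathcal V_k$. Let $\{u_k\}$ be generated by (1.3)–(1.5) with one of the following choices:*

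*(i) product operators,*
$$T_k:=\operatorname{Id}+\tfrac{1+\rho_k}2(\mathcal U_k\mathcal L_k-\operatorname{Id}),\qquad0\le\rho_k\le\Big(\frac1{\beta_k}+\frac1{\gamma_k}\Big)^{-1};$$

*(ii) simultaneous operators, with $0<\eta\le\eta_k\le1-\eta$,*
$$T_k:=\operatorname{Id}+\tfrac{1+\rho_k}2\big(\eta_k\mathcal U_k+(1-\eta_k)\mathcal L_k-\operatorname{Id}\big),\qquad0\le\rho_k\le\Big(\frac{\eta_k}{1+\beta_k}+\frac{1-\eta_k}{1+\gamma_k}\Big)^{-1}-1;$$

*(iii) alternating operators,*
$$T_{2k}:=\operatorname{Id}+\tfrac{1+\beta_k}2(\mathcal U_k-\operatorname{Id}),\qquad T_{2k+1}:=\operatorname{Id}+\tfrac{1+\gamma_k}2(\mathcal L_k-\operatorname{Id}).$$

*In cases (i) and (ii), put $K_i:=\{k:i\in I_k\}$ and $K_j:=\{k:j\in J_k\}$. In case (iii), put $K_i:=\{2k:i\in I_k\}$ and $K_j:=\{2k+1:j\in J_k\}$.*

*Assume that $\{\mathcal U_k\}$ and $\{\mathcal V_k\}$ are weakly regular along $\{I_k\}$ and $\{J_k\}$, respectively. If $K_\iota$ is $\lambda$-admissible for every $\iota\in I\cup J$, then $\|u_k-x^*\|\to0$.*

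**Proof.** Put $S_i:=C_i$ for $i\in I$ and $S_j:=A^{-1}(Q_j)$ for $j\in J$, so that $S=\bigcap_{\iota\in I\cup J}S_\iota$. The argument has six steps.

**Step 1.** We show that $S\subseteq H_k$. More precisely, $z\in H_k$ whenever $z\in\operatorname{Fix}\mathcal U_l$ for the operator $\mathcal U_l$ occurring in $T_k$ (if any) and $Az\in\operatorname{Fix}\mathcal V_l$ for the operator $\mathcal V_l$ occurring in $T_k$ (if any).

In case (iii), this follows from Lemmas 2.1 and 2.2. In the other two cases, write $T_k=\operatorname{Id}+\frac{1+\rho_k}2(\mathcal T_k-\operatorname{Id})$ and put
$$\Delta_k(x):=\max\{\|\mathcal L_kx-x\|^2,\ \|\mathcal V_kAx-Ax\|^2/\|A\|^2\}.$$

*Case (i).* By Lemma 2.2,
$$\|\mathcal T_kx-z\|^2\le\|x-z\|^2-\gamma_k\Delta_k(x)-\beta_k\|\mathcal U_k\mathcal L_kx-\mathcal L_kx\|^2.\tag{3.1}$$
Since $\gamma_ka^2+\beta_kb^2\ge(1/\beta_k+1/\gamma_k)^{-1}(a+b)^2$, the two subtracted terms add up to at least $\rho_k\|\mathcal T_kx-x\|^2$. Now apply Lemma 2.1 with $x=u_k$.

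*Case (ii).* Put $a:=\|\mathcal U_kx-x\|$ and $b:=\|\mathcal L_kx-x\|$. Lemmas 2.1 and 2.2 and the Cauchy–Schwarz inequality give
$$\begin{aligned}2\langle\mathcal T_kx-x,z-x\rangle&\ge\eta_k(1+\beta_k)a^2+(1-\eta_k)(1+\gamma_k)b^2\\&\ge(1+\rho_k)\big(\eta_ka+(1-\eta_k)b\big)^2\ge(1+\rho_k)\|\mathcal T_kx-x\|^2,\end{aligned}$$
and Lemma 2.1 applies again. By the convexity of $\|\cdot\|^2$, we also have
$$\|\mathcal T_kx-z\|^2\le\|x-z\|^2-\eta\gamma_k\Delta_k(x)-\eta\beta_k\|\mathcal U_kx-x\|^2.\tag{3.2}$$

**Step 2.** We show that, for every $\iota\in I\cup J$,
$$n_k\in K_\iota,\quad n_k\to\infty,\quad x_k\rightharpoonup x,\quad\|T_{n_k}x_k-x_k\|\to0\quad\Longrightarrow\quad x\in S_\iota.\tag{3.3}$$
We may assume that $\{n_k\}$ is strictly increasing. Fix $z\in S$.

In cases (i) and (ii), we have $\|\mathcal T_{n_k}x_k-x_k\|\le2\|T_{n_k}x_k-x_k\|\to0$. Since $\{x_k\}$ is bounded, $\|x_k-z\|^2-\|\mathcal T_{n_k}x_k-z\|^2\to0$. By (3.1) or (3.2),
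$$\Delta_{n_k}(x_k)\to0\qquad\text{and}\qquad\|\mathcal U_{n_k}x_k'-x_k'\|\to0,$$
where $x_k':=\mathcal L_{n_k}x_k$ in case (i) and $x_k':=x_k$ in case (ii). In particular, $x_k'\rightharpoonup x$ and $\|\mathcal V_{n_k}Ax_k-Ax_k\|\to0$. As $Ax_k\rightharpoonup Ax$, weak regularity gives $x\in S_\iota$.

In case (iii) with $\iota\in I$, we have $\|\mathcal U_{n_k/2}x_k-x_k\|\to0$. With $\iota\in J$, we have $\|\mathcal L_{(n_k-1)/2}x_k-x_k\|\to0$, and then $\|\mathcal V_{(n_k-1)/2}Ax_k-Ax_k\|\to0$ by Lemma 2.2. Weak regularity again gives (3.3).

**Step 3.** We derive the basic estimates. This step and the next use no property of $T_k$ other than $S\subseteq H_k$. Put
$$a_k:=\|u_k-x^*\|^2,\qquad\varphi(x):=\langle Fx^*,x^*-x\rangle,\qquad r_k:=\|u_{k+1}-u_k\|+\|T_ku_k-u_k\|.$$
By (1.1), $\varphi\le0$ on $S$. From (2.1) and strong monotonicity,
$$a_{k+1}\le(1-2\mu\lambda_k)a_k+2\lambda_k\varphi(u_k)+\lambda_k^2\|Fu_k\|^2-\varepsilon\,d(z_k,H_k)^2.\tag{3.4}$$
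There is a constant $L'$ with $\|Fu_k\|^2\le L'(1+a_k)$, and $2\varphi(u_k)\le2\|Fx^*\|^2/\mu+\mu a_k/2$. For large $k$, we have $L'\lambda_k\le\mu/2$ and $\mu\lambda_k\le1$, and then
$$a_{k+1}\le(1-\mu\lambda_k)a_k+\mu\lambda_k\big(2\|Fx^*\|^2/\mu^2+1/2\big).$$
Hence $\{u_k\}$ is bounded and $M:=\sup_k\|Fu_k\|<\infty$.

Since $T_ku_k=P_{H_k}u_k$, we have $\|T_ku_k-u_k\|\le d(z_k,H_k)+M\lambda_k$. Also $\|u_{k+1}-u_k\|\le2d(z_k,H_k)+M\lambda_k$. Thus $r_k^2\le18\,d(z_k,H_k)^2+8M^2\lambda_k^2$, and (3.4) yields
$$a_{k+1}\le(1-2\mu\lambda_k)a_k+2\lambda_k\varphi(u_k)+2M^2\lambda_k^2-\tfrac\varepsilon{18}r_k^2.\tag{3.5}$$
For a nonempty window, put
$$m_n:=\min W_n,\qquad s_n:=\sum_{k\in W_n}\big(2\lambda_k\max\{\varphi(u_k),0\}+2M^2\lambda_k^2\big).$$
Summing (3.5) over $W_n$, we obtain
$$\sum_{k\in W_n}r_k^2\le\frac{18}\varepsilon(a_{m_n}+s_n)\le E,\tag{3.6}$$
with a constant $E$ independent of $n$.

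**Step 4.** We show that $u_k\to x^*$ provided that
$$N_\zeta:=\{k:\varphi(u_k)\ge\zeta\}\ \text{ is negligible for every }\zeta>0.\tag{3.7}$$
Since $\{\varphi(u_k)\}$ is bounded, (3.7) gives $s_n\to0$. For large $n$, we have $\lambda(W_n)\ge1/2$ and $2\mu\lambda_k\le1$ on $W_n$. Iterating (3.5), we get
$$a_{m_{n+1}}\le\exp(-\mu)\,a_{m_n}+s_n,\qquad\max_{k\in W_n}a_k\le a_{m_n}+s_n.$$
The first inequality shows that $a_{m_n}\to0$, and the second then shows that $a_k\to0$.

**Step 5.** Fix $\iota$ and write $K:=K_\iota$. Let $\pi_\iota(k)$ be a point of $K$ nearest to $k$. Since $K$ is infinite, $\pi_\iota(k)\to\infty$. Put
$$D_\iota(k):=\|u_k-u_{\pi_\iota(k)}\|+\|T_{\pi_\iota(k)}u_{\pi_\iota(k)}-u_{\pi_\iota(k)}\|.$$
We claim that $\{k:D_\iota(k)>\delta\}$ is negligible for every $\delta>0$.

Let $n$ be large. By Lemma 2.6, every gap $G$ which meets $W_n$ has the form $\{a+1,\dots,b-1\}$ with $a,b\in K$ and $t_b-t_a=\lambda_a+\lambda(G)<1$. Hence $\{a,\dots,b\}\subseteq W_{n-1}\cup W_n\cup W_{n+1}$. Put $E(G):=\sum_{j=a}^br_j^2$. Each $j$ occurs in at most two of these sums, so (3.6) gives
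$$\sum_{G\cap W_n\ne\emptyset}E(G)\le6E.\tag{3.8}$$
For $k\in G$, the number $D_\iota(k)$ is at most the sum of $r_j$ over the $d(k,K)+1$ integers from $k$ to $\pi_\iota(k)$. As in the analysis of quasi-cyclic controls [18], we apply the Cauchy–Schwarz inequality and get
$$D_\iota(k)^2\le2\,d(k,K)\,E(G).$$
Fix $\theta\in(0,1)$. If $\lambda(G)>0$ and $\omega_K(k)\le\theta$, then $d(k,K)\le\theta/\lambda(G)$. Consequently,
$$\sum_{k\in G,\ \omega_K(k)\le\theta}\lambda_kD_\iota(k)^2\le2\theta E(G),\tag{3.9}$$
and this also holds when $\lambda(G)=0$. For $k\in K$, we have $D_\iota(k)\le r_k$. Combining this with (3.6), (3.8) and (3.9), we arrive at
$$\lambda\big(\{k\in W_n:D_\iota(k)>\delta\}\big)\le\lambda\big(\{k\in W_n:\omega_K(k)>\theta\}\big)+\frac E{\delta^2}\Big(12\theta+\max_{k\in W_n}\lambda_k\Big).$$
Letting $n\to\infty$ and then $\theta\to0$ proves the claim.

**Step 6.** We verify (3.7). Fix $\zeta>0$, and let $Z$ be the intersection of $\{x:\varphi(x)\ge\zeta\}$ with a closed ball containing all the iterates. The set $Z$ is weakly compact and disjoint from $S$, and each $S_\iota$ is weakly closed. Hence there is a nonempty finite set $\Omega\subseteq I\cup J$ such that
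$$Z\cap\bigcap_{\iota\in\Omega}S_\iota=\emptyset.\tag{3.10}$$
We claim that there is $\delta>0$ such that $\max_{\iota\in\Omega}D_\iota(k)>\delta$ for all but finitely many $k\in N_\zeta$.

Otherwise, there are $k_l\to\infty$ with $u_{k_l}\in Z$ and $D_\iota(k_l)\to0$ for all $\iota\in\Omega$. Passing to a subsequence, we may assume that $u_{k_l}\rightharpoonup x\in Z$. For each $\iota\in\Omega$, we then have $u_{\pi_\iota(k_l)}\rightharpoonup x$, and (3.3) gives $x\in S_\iota$. This contradicts (3.10).

Thus, up to a finite set, $N_\zeta$ is contained in $\bigcup_{\iota\in\Omega}\{k:D_\iota(k)>\delta\}$, which is negligible by Step 5. By Step 4, $u_k\to x^*$. ∎

**Remark 3.2.** A Lipschitz continuous, strongly monotone $F$ has linear growth, and VI($F,S$) is then solvable. By Examples 2.4(a) and 2.7, Theorem 1.1 therefore remains true when (A1) and (A2) are deleted.

**Remark 3.3.** It is also shown in [6] that, under (A1)–(A4), $d(u_k,S)\to0$ even if $\sum_k\lambda_k<\infty$. That assertion does need regularity. For $\lambda_k=0$, $\alpha_k=\beta_k=\gamma_k=1$, $A=\operatorname{Id}$, $\mathcal U_k=P_C$ and $\mathcal V_k=P_Q$, case (iii) is the method of alternating projections. In Hundal's example [14], $C\cap Q=\{0\}$ and this method does not converge in norm.

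**Example 3.4.** Theorem 3.1 requires no uniformity in $\iota$. Let $I$ and $J$ be countable, let $A\ne0$ be any bounded linear operator, and put $\mathcal U_k:=P_{C_{i_k}}$ and $\mathcal V_k:=P_{Q_{j_k}}$. Then $u_k\to x^*$ in each of the following situations:

- (a) each index recurs with bounded gaps, where the bound may depend on the index;
- (b) $\lambda_k=(k+1)^{-q}$, $0<q\le1$, and each index recurs with gaps $o(k^{q/2})$;
- (c) $\lambda_k\log k\to0$, and the pairs $(i_k,j_k)$ are independent and identically distributed, with every index having positive probability. Here convergence holds almost surely, by Example 2.8.

## 4 Sharpness of the Control Condition

Let $e,e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$ and let $F:=\operatorname{Id}-e$, so that the solution of VI($F,S$) is $P_Se$. Our counterexamples use the fact that many small projections can turn a vector while hardly shortening it, a device familiar from [14, 15]. The next lemma says when the steps along $-F$ make up for the loss of length.

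**Lemma 4.1.** *Let $P_Se=0$ and $T_k=\operatorname{Id}+\nu_k(P_{\Gamma_k}-\operatorname{Id})$, where the $\Gamma_k\supseteq S$ are closed convex cones and $0<\nu\le\nu_k\le1$. Suppose that unit vectors $p_k\in\Gamma_k$ satisfy:*

- *(a) $\langle y,p_k-p_{k-1}\rangle\ge-\|y\|\,\|p_k-p_{k-1}\|^2$ for all $k\ge1$ and $y\in\Gamma_k$;*
- *(b) $\sup_n\sum_{k\in W_n}\|p_{k+1}-p_k\|^2<\infty$;*
- *(c) $\limsup_n\sum_{k\in W_n}\lambda_k\langle e,p_k\rangle>0$.*

*Then no sequence generated by (1.3)–(1.5) converges weakly to $0$.*

**Proof.** We have $S\subseteq\Gamma_k\subseteq H_k$, so Steps 3 and 4 above apply with $x^*=0$. Suppose that $u_k\rightharpoonup0$. Then $\varphi(u_k)\to0$, so $u_k\to0$ by Step 4, and $\sum_{k\in W_n}r_k^2\to0$ by (3.6).

The vector $z_k-u_{k+1}$ is a nonnegative multiple of $u_k-P_{\Gamma_k}u_k$, which belongs to the polar cone of $\Gamma_k$. With $\xi_k:=\langle u_k,p_k\rangle$, this gives
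$$\langle u_{k+1},p_k\rangle\ge\langle z_k,p_k\rangle=(1-\lambda_k)\xi_k+\lambda_k\langle e,p_k\rangle.$$
Put $h_k:=\|p_{k+1}-p_k\|$. The point $y:=P_{\Gamma_{k+1}}u_{k+1}$ satisfies $\|y\|\le\|u_{k+1}\|$ and $\|u_{k+1}-y\|\le r_{k+1}/\nu$. By (a),
$$\langle u_{k+1},p_{k+1}-p_k\rangle\ge-\|u_{k+1}\|h_k^2-r_{k+1}h_k/\nu.$$
Adding the two inequalities, we get
$$\lambda_k\langle e,p_k\rangle\le\xi_{k+1}-\xi_k+\lambda_k\xi_k+\|u_{k+1}\|h_k^2+r_{k+1}h_k/\nu.$$
Sum over $k\in W_n$. The right-hand side tends to $0$, by $u_k\to0$, (b) and the Cauchy–Schwarz inequality. This contradicts (c). ∎

We can now prove the converse of Theorem 3.1.

**Theorem 4.2.** *Fix step sizes satisfying (1.5), index sets $I,J$, nonempty sets $I_k\subseteq I$ and $J_k\subseteq J$, one of the cases (i)–(iii), and any parameters $\alpha_k,\rho_k,\eta_k$ allowed for $\beta_k=\gamma_k=1$. Suppose that $K_\iota$ is not $\lambda$-admissible for some $\iota\in I\cup J$.*

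*Let $\mathcal H_1=\mathcal H_2=\ell^2$, $A=\operatorname{Id}$ and $F=\operatorname{Id}-e$. Then there are closed convex cones $C_i,Q_j$ and metric projections $\mathcal U_k,\mathcal V_k$ which satisfy (A3) and all the other assumptions of Theorem 3.1, but for which $\{u_k\}$ does not converge to $x^*$, even weakly, for any $u_0$.*

**Proof.** As $A=\operatorname{Id}$, we have $\mathcal L_k=\mathcal V_k$. We treat $\iota\in I$. For $\iota\in J$, exchange the roles of the two families, and in case (iii) those of the even and odd steps. Write $K:=K_\iota$ and $\omega_k:=\omega_K(k)$. By Example 2.7, some $I_k$ omits $\iota$, so $I$ has at least two elements.

**Step 1: the sets.** Put $Bx:=\sum_n2^{-n}\langle x,e_n\rangle e_n$ and
$$C':=\{x:\langle x,e\rangle\le0\},\qquad C'':=\{x:\langle x,e\rangle\ge\|Bx\|\}.$$
Let $C_\iota:=C'$, let $C_i:=C''$ for $i\ne\iota$, and let $Q_j:=\ell^2$ for all $j$. Then $S=C=\{0\}$ and $x^*=0$.

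**Step 2: a path on the sphere.** For $t\in[n,n+1]$, put
$$f(t):=\cos\big(\tfrac\pi2(t-n)\big)e_n+\sin\big(\tfrac\pi2(t-n)\big)e_{n+1},$$
and define the unit vectors
$$v_k:=(\sin\omega_k)\,e+(\cos\omega_k)f(t_k).$$
Since $\omega_k=0$ on $K$ and $v_k+\|Bv_k\|e\in C''$, we have
$$v_k\in C'\ \text{ for }k\in K,\qquad d(v_k,C'')\le\|Bf(t_k)\|\to0.\tag{4.1}$$
Since $\sin\omega_k\ge\omega_k/2$ and $K$ is not $\lambda$-admissible,
$$\limsup_n\sum_{k\in W_n}\lambda_k\langle e,v_k\rangle>0.\tag{4.2}$$

On a gap $G$ together with its neighbours in $K$, the sequence $\{\omega_k\}$ is first nondecreasing and then nonincreasing, with values in $[0,1]$. Its total variation there is at most $2$, and each increment is at most $\min\{1,\lambda(G)\}$ in absolute value. The squares of these increments therefore add up to at most $2\min\{1,\lambda(G)\}$. Among the gaps which meet $W_n\cup(W_n+1)$, all but at most two lie in $W_n$. Hence $\sum_{k\in W_n}(\omega_{k+1}-\omega_k)^2\le2\lambda(W_n)+4$. Since $\|v_{k+1}-v_k\|\le|\omega_{k+1}-\omega_k|+\frac\pi2\lambda_k$, it follows that
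$$\sup_n\sum_{k\in W_n}\|v_{k+1}-v_k\|^2<\infty.\tag{4.3}$$

**Step 3: the operators.** Let $\mathcal V_k:=\operatorname{Id}$. Call a step $k$ *active* if $T_k$ involves one of the operators $\mathcal U_l$. Thus all steps are active in cases (i) and (ii), and the even steps are active in case (iii).

At an active step $k$, let that operator be the projection onto the ray $\Gamma_k:=[0,\infty)v_k$, and put $p_k:=v_k$. At any other step, put $\Gamma_k:=\ell^2$ and $p_k:=v_{k-1}$, where $v_{-1}:=v_0$.

We have $d(x,C'')\le d(x,\Gamma_k)+\|x\|\,d(v_k,C'')$ at active steps, and $d(x,C')\le d(x,\Gamma_k)$ for $k\in K$. So (A3) follows from (4.1). Moreover, $T_k$ has the form required in Lemma 4.1, with $\nu_k=\frac{1+\rho_k}2$, $\nu_k=\frac{1+\rho_k}2\eta_k$ and $\nu_k=1$ in the three cases.

It remains to check the conditions of that lemma. At an active step, (a) holds because $\langle p_k,p_k-p_{k-1}\rangle\ge0$. At any other step $k\ge1$, it holds because $p_k=p_{k-1}$. Since $\|p_k-v_k\|\le\|v_k-v_{k-1}\|$, (4.3) implies (b). By the Cauchy–Schwarz inequality, it also implies $\sum_{k\in W_n}\lambda_k\|p_k-v_k\|\to0$, so (c) follows from (4.2). ∎

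The operators just constructed are allowed in Theorems 1.1 and 3.1, but they are not projections onto the constraint sets. The threshold in Example 3.4(b) is sharp for such projections as well.

**Theorem 4.3.** *Let $\lambda_k=(k+1)^{-q}$, $0<q\le1$. There are closed hyperplanes $C_1,C_2,\dots$ through the origin of $\ell^2$ and a sequence of indices $\{i_k\}$ with the following properties.*

- *(a) Every index $i$ occurs infinitely often, and its consecutive occurrences $k<k'$ satisfy $k'-k\le4k^{q/2}$ for all sufficiently large $k$, depending on $i$.*
- *(b) Let $F=\operatorname{Id}-e$, $A=\operatorname{Id}$, $Q=\ell^2$, $\mathcal U_k=P_{C_{i_k}}$, $\mathcal V_k=\operatorname{Id}$ and $\beta_k=\gamma_k=1$. In cases (i) and (ii), $\{u_k\}$ does not converge weakly to $x^*$ for any $u_0$.*

**Proof.** Put $b_0:=0$, $n_l:=\lceil(b_l+1)^{q/2}\rceil$ and $b_{l+1}:=b_l+3n_l$. The $l$-th *block* consists of the steps $b_l<k\le b_{l+1}$. Let $p_0:=e_0$. For $1\le j\le n_l$ and $\theta:=\pi j/(2n_l)$, put
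$$p_{b_l+j}:=(\cos\theta)e_l+(\sin\theta)e,\qquad p_{b_l+n_l+j}:=(\cos\theta)e+(\sin\theta)e_{l+1},\qquad p_{b_l+2n_l+j}:=e_{l+1}.$$

Let $C_1:=e^\perp$ and $i_0:=1$. To the steps $k$ in the first two thirds of the blocks, assign successively the indices $i_k=2,3,\dots$, and define
$$C_{i_k}:=\big(p_{k-1}-\langle p_{k-1},p_k\rangle p_k\big)^\perp.$$
At the step $k=b_l+2n_l+j$, put $i_k:=j$ if $e_{l+1}\in C_j$, and $i_k:=1$ otherwise. Then $p_k\in\Gamma_k:=C_{i_k}$ for all $k$. Since $S$ is a subspace of $e^\perp$, we have $x^*=0$.

The normal of each $C_i$ has finite support, and $n_l\to\infty$. Hence the index $i$ is used at the step $b_l+2n_l+i$ for all large $l$. Two such consecutive steps differ by $n_l+2n_{l+1}=(3+o(1))b_l^{q/2}$, which proves (a).

For (b), we apply Lemma 4.1. In the first two thirds of a block, every $y\in\Gamma_k$ satisfies
$$\langle y,p_k-p_{k-1}\rangle=(1-\langle p_{k-1},p_k\rangle)\langle y,p_k\rangle=\tfrac12\|p_k-p_{k-1}\|^2\langle y,p_k\rangle.$$
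In the last third, $p_k=p_{k-1}$. So condition (a) of the lemma holds.

Since $n_l=o(b_l)$, we have $\lambda_k=(1+o(1))n_l^{-2}$ uniformly on the $l$-th block. Using $\sin\theta+\cos\theta\ge1$ and summing over that block, we get
$$\sum\lambda_k=\frac{3+o(1)}{n_l},\qquad\sum\|p_k-p_{k-1}\|^2\le\frac{\pi^2}{2n_l},\qquad\sum\lambda_k\langle e,p_k\rangle\ge\frac{1+o(1)}{n_l}.$$
A window consists of whole blocks and at most two partial ones, and $\langle e,p_k\rangle\ge0$ for all $k$. Hence condition (b) of the lemma holds, and the upper limit in its condition (c) is at least $1/3$. ∎

We do not claim that (1.6) is necessary for projections onto finitely many fixed constraint sets. In Euclidean space it is not, as the last theorem shows. Its assumption (4.4) holds for the sequential, simultaneous and product operators of [6, Example 3.5]. The idea of looking at the first violated constraint comes from the theory of unrestricted projection methods [1, 10].

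**Theorem 4.4.** *In the setting of Theorem 3.1, suppose that $\dim\mathcal H_1<\infty$, that $I$ and $J$ are finite, and that*
$$\bigcap_{i\in I_k}C_i\subseteq\operatorname{Fix}\mathcal U_k,\qquad\bigcap_{j\in J_k}Q_j\subseteq\operatorname{Fix}\mathcal V_k\qquad\text{for all }k.\tag{4.4}$$
*Then $u_k\to x^*$ remains true if $\lambda$-admissibility is replaced by*
$$\lim_{k\to\infty}\Lambda_{K_\iota}(k)=0\quad\text{for every }\iota\in I\cup J.\tag{4.5}$$
*Conversely, if (4.5) fails, then there is such a problem with $\mathcal H_1=\mathcal H_2=\mathbb R$ for which $u_k\not\to x^*$ for every $u_0$.*

**Proof.** Assume (4.5). Steps 1–4 of the proof of Theorem 3.1 do not use admissibility, so it suffices to verify (3.7).

Each $K_\iota$ is infinite by (4.5). Let $k^+$ be the least integer such that $[k,k^+]$ meets every $K_\iota$. Then $t_{k^+}-t_k\le\max_\iota\Lambda_{K_\iota}(k)\to0$. Put
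$$D(k):=\max_{k\le j\le k^+}r_j,\qquad\delta_n:=\max_{k\in W_n}(t_{k^+}-t_k).$$
Let $\delta>0$ and let $n$ be large. If $k\in W_n$ and $D(k)>\delta$, then there is $j\in W_n\cup W_{n+1}$ with $r_j>\delta$, $k\le j$ and $t_j-t_k\le\delta_n$. By (3.6), there are at most $2E/\delta^2$ such indices $j$. For each of them, the step sizes of the corresponding $k$ add up to at most $\delta_n+\lambda_j$. Therefore $\{k:D(k)>\delta\}$ is negligible.

As in Step 6, (3.7) follows once we show that
$$k_l\to\infty,\quad D(k_l)\to0,\quad u_{k_l}\to y\quad\Longrightarrow\quad y\in S.$$
Suppose that $y\notin S$. Let $j_l$ be the first step $j\ge k_l$ which belongs to some $K_\iota$ with $y\notin S_\iota$. Then $j_l\le k_l^+$, and after passing to a subsequence, $\iota$ does not depend on $l$. For $k_l\le j<j_l$, (4.4) and Step 1 give $y\in H_j$, so $\|u_{j+1}-y\|\le\|u_j-y\|+M\lambda_j$ by (2.1). Hence
$$\|u_{j_l}-y\|\le\|u_{k_l}-y\|+M(t_{k_l^+}-t_{k_l})\to0.$$
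Since $r_{j_l}\le D(k_l)\to0$, (3.3) gives $y\in S_\iota$, a contradiction.

Conversely, suppose that (4.5) fails for $\iota$. Take $A=\operatorname{Id}$ and $Fx=x-1$ on $\mathbb R$. Let the constraint with index $\iota$ be $(-\infty,0]$ and let all the others be $\mathbb R$, so that $x^*=0$. Let $\mathcal U_k$ and $\mathcal V_k$ be the projections onto the intersections in (4.4). For $k\notin K_\iota$, we have $T_k=\operatorname{Id}$, and thus $1-u_{k+1}=(1-\lambda_k)(1-u_k)$. For some $\delta>0$, there are intervals $[a,b)$ arbitrarily far out which miss $K_\iota$ and satisfy $t_b-t_a\ge\delta$. For those on which $\lambda_k\le1$, we get $|1-u_b|\le\exp(-\delta)|1-u_a|$. This rules out $u_k\to0$. ∎

For $\lambda_k=1/(k+1)$, condition (4.5) says that the gaps are $o(k)$, compared with $o(\sqrt k)$ in Example 3.4(b).
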